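# Sharp conditions for pointwise strong consistency of the Priestley–Chao estimator on quasi-uniform nested designs with martingale difference errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Priestley–Chao estimator in the model $Y_i=g(x_i)+\varepsilon_i$ when the design points arrive one at a time, all spacings stay of order $1/n$, and the errors are martingale differences in the order of arrival. The function $g$ is continuous, the kernel is nonnegative, Hölder continuous and compactly supported, the sequences $h_n$ and $nh_n$ are monotone, and $1<r<2$. Bounded conditional $r$th moments guarantee strong consistency at an interior point if and only if $\sum n^{-1}(nh_n)^{1-r}<\infty$. For bounded unconditional moments we give a necessary and sufficient condition for each such design. It depends on the order of arrival: some orders cost nothing, and the worst cost a factor $\log(nh_n)$ in the bandwidth. The main tool determines, for every fixed permutation and up to a factor depending only on $r$, the largest expected maximum of the rearranged partial sums of martingale differences with prescribed $L^r$ bounds.

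**Keywords:** regression function, martingale difference, consistency, rearrangement, maximal inequality

**MSC 2020:** 60F15, 60G42, 62G08

## 1 Introduction

A kernel estimate of a regression function averages the observations in a shrinking window. A basic question is how few observations the window may contain if the estimate is to converge almost surely. For martingale difference errors with a moment of order $r\in(1,2)$, the conditions of Chen [1] ask for more than $n^{1/r}$ of the $n$ observations. We determine how far this number can be lowered when the data accumulate on a well-spaced design.

### 1.1 Priestley–Chao estimate on a nested design

Let $x_1=1,x_2,x_3,\ldots$ be distinct nonrandom points of $(0,1]$, numbered in their order of arrival, and let $Y_i$ be the observation at $x_i$. For $i\le n$, let $\Delta_{ni}$ be the distance from $x_i$ to its left neighbour in $\{0,x_1,\ldots,x_n\}$. The estimate of Priestley and Chao [2], with kernel $K$ and bandwidth $h_n$, is

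$$g_n(x)=\sum_{i=1}^n\frac{\Delta_{ni}}{h_n}K\Big(\frac{x-x_i}{h_n}\Big)Y_i.\tag{1.1}$$

The model is usually written with $x_1\le\cdots\le x_n$, so the points have to be relabelled as $n$ grows. One may attach $\varepsilon_i$ to the $i$th point from the left, in which case each error moves along the interval. Or one may leave each observation where it was made, as we do here. Arguments that use only the sizes of the weights do not distinguish these two readings, but the sharp conditions are very different.

Benedetti [3] proved strong convergence of the estimate for independent errors. Tran et al. [4] treated linear processes built on martingale differences. Li [5] and Yin et al. [6] considered martingale difference errors, and Zhang et al. [7] considered mixingales. Chen [1] weakened the logarithmic factor in Li's bandwidth condition. For accumulating independent data it is known that small windows can suffice: Devroye [8] needs only $nh_n/\log n\to\infty$ for the Nadaraya–Watson estimate with bounded responses. Atchadé [9] gave a strong law for martingale arrays with asymptotically stable rows and applied it to kernel regression.

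The spacings in (1.1) create a particular difficulty. Each new point takes weight away from an old observation, and the order in which old observations lose weight is unrelated to the filtration. The estimate therefore contains partial sums of *rearranged* martingale differences. We find the exact worst-case size of such sums and deduce necessary and sufficient conditions for pointwise strong consistency under the assumptions listed in Section 2. Section 3 contains the lemmas and Section 4 the proofs of the theorems.

## 2 Main results

The model is

$$Y_i=g(x_i)+\varepsilon_i,\qquad i\ge1,\tag{2.1}$$

where $\{\varepsilon_i,\mathcal F_i\}$ is a martingale difference sequence. We use the following conditions.

(a) The kernel $K$ is nonnegative, vanishes outside $[-1,1]$, has integral 1, and satisfies a Lipschitz condition of some order $\beta\in(0,1]$ on $\mathbb R$.

(b) The function $g$ is continuous on $[0,1]$.

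(c) There is $A\ge1$ such that $1/(An)\le\Delta_{ni}\le A/n$ for all $i\le n$.

(d) The sequence $h_n$ is nonincreasing and tends to 0, while $nh_n$ is nondecreasing and tends to $\infty$.

We fix $x\in(0,1)$ and $1<r<2$, and put $p=r/(r-1)>2$. We write $\log u=\ln\max\{u,e\}$. The letters $C$ and $c$ stand for positive constants that may change from line to line.

**Theorem 2.1.** *Under conditions* (a)–(d), *consider the condition*

$$\sum_{n=1}^\infty\frac1{n(nh_n)^{r-1}}<\infty.\tag{2.2}$$

(i) *If* (2.2) *holds and* $\sup_i\mathbb E(|\varepsilon_i|^r|\mathcal F_{i-1})\le b$ *a.s. for a constant* $b$, *then*

$$\lim_{n\to\infty}g_n(x)=g(x)\quad a.s.\tag{2.3}$$

(ii) *If* (2.2) *fails, there are independent symmetric errors with* $\mathbb E|\varepsilon_i|^r\le1$ *for which*

$$\limsup_{n\to\infty}|g_n(x)|=\infty\quad a.s.\tag{2.4}$$

**Remark 2.1.** Theorems 2.1 and 2.2 of [1] have the same moment assumption. They allow more general kernels and designs, but under (c) they require $nh_n$ to exceed $n^{1/r}$ by a power of $\log n$. Condition (2.2) holds for $nh_n=(\log n)^\gamma$ with any $\gamma>1/(r-1)$.

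**Remark 2.2.** No such gain is possible if $\varepsilon_i$ is attached to the moving point $i/n$. Assume (a), (d) and $K(0)>0$. At time $n=\lceil i/x\rceil$ the weight of $\varepsilon_i$ is at least $c/(ih_i)$ for large $i$. By Lemma 3.2, the condition $\sum(nh_n)^{-r}<\infty$ is then necessary. It fails for $nh_n=(n\log n)^{1/r}$, although with Lipschitz $K$ and $g$ this bandwidth satisfies the hypotheses of [1, Theorem 2.1]. That theorem therefore needs a further assumption. Its proof uses identical distribution of the errors in [1, (4.10)].

We next replace conditional moments by unconditional ones. For $j\ge2$, let $x_{\pi(j)}$ be the right neighbour of $x_j$ among $x_1,\ldots,x_{j-1}$. The weight that $Y_{\pi(j)}$ loses when $x_j$ arrives is

$$\kappa_j=\frac{\Delta_{jj}}{h_j}K\Big(\frac{x-x_{\pi(j)}}{h_j}\Big).$$

We call the integers in $(2^k,2^{k+1}]$ *block* $k$, and let $J_k$ be the set of $j$ in block $k$ with $\kappa_j>0$.

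A *search tree* is a finite, possibly empty, binary tree whose nodes are integers, with two properties:

- the left descendants of a node $j$ are smaller than $j$, and its right descendants are larger;
- $\pi$ strictly increases along every branch.

A *search* first draws a search tree from a finitely supported law. It then walks down from the root, turning left or right by fair coin tosses, until the chosen child is absent. Let $q_j$ be the probability that $j$ is visited. Define

$$\Gamma(x)=\sup\sum_i\Big(\sum_{j:\,\pi(j)=i}q_j\kappa_j^p\Big)^{1/p},\tag{2.5}$$

where the supremum is over searches in which each tree is contained in one of the sets $J_k$. Different trees may use different $k$.

**Theorem 2.2.** *Assume conditions* (a)–(d).

(i) *If* (2.2) *holds and* $\Gamma(x)<\infty$, *then* (2.3) *holds for all martingale differences with* $\sup_i\mathbb E|\varepsilon_i|^r<\infty$.

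(ii) *Otherwise,* (2.4) *holds for some martingale differences with* $\mathbb E|\varepsilon_i|^r\le1$.

A *bisection design* adds in block $k$ the midpoints $(2l-1)2^{-k-1}$, $1\le l\le2^k$, in some order. All bisection designs satisfy (c) with $A=2$, and they all give the same equispaced grid at the times $2^k$.

**Theorem 2.3.** *Under conditions* (a)–(d), *consider the condition*

$$\sum_{n=1}^\infty\frac1n\Big(\frac{\log(nh_n)}{nh_n}\Big)^{r-1}<\infty.\tag{2.6}$$

(i) *For every design satisfying* (c), *condition* (2.6) *implies* $\Gamma(x)<\infty$.

(ii) *For the bisection design that takes each block from left to right,* (2.2) *already implies* $\Gamma(x)<\infty$.

(iii) *Let the blocks of a bisection design be ordered independently and uniformly at random. If* (2.6) *fails, then* $\Gamma(x)=\infty$ *for almost every resulting design.*

**Remark 2.3.** Let $nh_n=(\log n)^{1/(r-1)}(\log\log n)^\gamma$ for large $n$. Under conditional moments, consistency is guaranteed exactly when $\gamma>1/(r-1)$. Under unconditional moments the same is true for the left-to-right order, but almost every order requires $\gamma>r/(r-1)$. Here the design is fixed first, and the errors in the counterexample depend on it.

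Theorem 2.2 rests on the following inequality, in which search trees are defined by an arbitrary permutation $\pi$.

**Theorem 2.4.** *Let* $1<r<2$ *and let* $\pi$ *be a permutation of* $\{1,\ldots,N\}$. *There is a constant* $C_r$, *depending only on* $r$, *with the following properties.*

(i) *Let* $w_1,\ldots,w_N>0$, *and let* $V$ *be the maximum of* $\sum_jq_jw_{\pi(j)}$ *over all searches. There are Borel functions* $f_s:\mathbb R^{s-1}\to[0,1]$ *such that, for all real* $\xi_1,\ldots,\xi_N$,

$$\max_{0\le n\le N}\sum_{j\le n}\xi_{\pi(j)}\le\sum_{s=1}^Nf_s(\xi_1,\ldots,\xi_{s-1})\xi_s+\sum_{s=1}^Nw_s^{1-r}|\xi_s|^r+C_rV.\tag{2.7}$$

(ii) *Let* $\kappa_1,\ldots,\kappa_N>0$ *be arbitrary, and let* $\Gamma$ *be the maximum of* $\sum_j\kappa_jq_j^{1/p}$ *over all searches. Then*

$$\frac12\Gamma\le\sup\ \mathbb E\max_{n\le N}\Big|\sum_{j\le n}\xi_{\pi(j)}\Big|\le C_r\Gamma,$$

*where the supremum is over martingale difference sequences* $\xi_1,\ldots,\xi_N$ *with* $\|\xi_{\pi(j)}\|_r\le\kappa_j$.

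**Remark 2.4.** The lower bound uses binary search, the classical device behind divergent rearrangements of Haar series [10] and behind Littlestone's mistake trees [11]. The mean length of a random branch was used as a measure of complexity by Filmus et al. [12].

The upper bound is the new part. Karagulyan [13] proved an $L^2$ bound with the factor $\sqrt{\log N}$, which is sharp for the worst permutation. Alon et al. [14] bounded the sequential Rademacher complexity of a set system through the depth of its largest complete tree. Both bounds involve a single parameter of size or depth. Theorem 2.4 is sharp for each permutation and each sequence of moment bounds, which is what a criterion for an individual design requires. Our proof does not cover $r=2$.

## 3 Auxiliary results

The constants in this section depend at most on $r$.

**Lemma 3.1.** *Let* $\{\xi_i\}$ *be a finite martingale difference sequence, and let* $c_{li}$, $1\le l\le L$, *be constants with* $|c_{li}|\le1$. *Then*

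$$\mathbb E\max_n\Big|\sum_{i\le n}\xi_i\Big|^r\le C\sum_i\mathbb E|\xi_i|^r,\tag{3.1}$$

$$\mathbb E\max_{l\le L}\Big|\sum_ic_{li}\xi_i\Big|^r\le C(\log L)^{r/2}\sum_i\mathbb E|\xi_i|^r.\tag{3.2}$$

**Proof.** Inequality (3.1) combines the inequalities of von Bahr and Esseen [15] and of Doob. For (3.2), give $\mathbb R^L$ the $\ell^\alpha$ norm with $\alpha=2\log L$. By [16],

$$\tfrac12(\|u+v\|^2+\|u-v\|^2)\le\|u\|^2+(\alpha-1)\|v\|^2.$$

Raise this to the power $r/2$. If $\xi$ is centred and $\xi'$ is an independent copy, we obtain

$$\mathbb E\|u+\xi v\|^r\le\mathbb E\|u+(\xi-\xi')v\|^r\le\|u\|^r+2^r\alpha^{r/2}\|v\|^r\,\mathbb E|\xi|^r.$$

Apply this conditionally at each step, with $v=(c_{li})_l$ and $\|v\|\le e^{1/2}$. □

**Lemma 3.2.** *Let* $\{a_{ni},i\le n\}$ *be a bounded array with* $\lim_na_{ni}=0$ *for each* $i$, *and put* $a_i^*=\max_n|a_{ni}|$. *If* $\sum_i(a_i^*)^r=\infty$, *there are independent symmetric* $\varepsilon_i$ *with* $\mathbb E|\varepsilon_i|^r\le1$ *and* $\sup_n|\sum_ia_{ni}\varepsilon_i|=\infty$ *a.s.*

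**Proof.** Choose $t_i\to\infty$ with $t_i>a_i^*$ and $\sum(a_i^*/t_i)^r=\infty$. Let $|\varepsilon_i|=t_i/a_i^*$ with probability $(a_i^*/t_i)^r$, and $\varepsilon_i=0$ otherwise. Almost surely infinitely many $\varepsilon_i$ are nonzero.

Condition on all the absolute values. If $\varepsilon_i\ne0$ and $|a_{ni}|=a_i^*$, then by symmetry the $n$th sum has modulus at least $t_i$ with probability at least $1/2$. So the supremum is infinite with probability at least $1/2$. This is a tail event, and the zero–one law applies. □

**Lemma 3.3.** *Let* $\mathcal T$ *be a finite family of search trees, with* $\kappa_j>0$ *at all their nodes. Among searches with trees in* $\mathcal T$, *take one that maximizes* $\sum_i\lambda_i$, *where* $\lambda_i=(\sum_{\pi(j)=i}q_j\kappa_j^p)^{1/p}$, *and call the maximum* $\Gamma$. *Then* $\lambda_{\pi(j)}>0$ *at every node of every* $T\in\mathcal T$, *and the visiting probabilities* $q^T_j$ *of the walk on* $T$ *satisfy*

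$$\sum_{j\in T}q_j^T\kappa_j^p\lambda_{\pi(j)}^{1-p}\le\Gamma.\tag{3.3}$$

**Proof.** Use $T$ with probability $t$ and the maximizing search with probability $1-t$. If $\lambda_{\pi(j)}=0$ for some $j\in T$, the objective increases by at least $ct^{1/p}-O(t)$, which is impossible. Hence the objective is differentiable at $t=0$. Its derivative is $1/p$ times the difference of the two sides of (3.3), and it is nonpositive. □

For a bounded measurable function $D$ and a bounded interval $I$, put

$$H(v,t)=\frac1t\int_{v-t}^vD-\frac1t\int_v^{v+t}D,\qquad\mathcal E(I)=\iint_{t>0,\ (v-t,v+t)\subset I}H(v,t)^2\,\frac{dv\,dt}t,$$

and let $\operatorname{osc}(I)=\min_{a\in\mathbb R}\int_I(D-a)^2$.

**Lemma 3.4.** *We have* $\operatorname{osc}(I)\le C\mathcal E(I)$.

**Proof.** By scaling, take $I=[0,1]$. Parseval's identity for the Haar basis of $[u,u+\ell]$ gives

$$\operatorname{osc}([u,u+\ell])=\sum_{j\ge1}\frac{t_j}2\sum_{k=1}^{2^{j-1}}H(u+(2k-1)t_j,t_j)^2,\qquad t_j=\ell2^{-j}.$$

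Integrate over $0\le u\le1-\ell$ and $1/2\le\ell\le1$. The right side gives at most $\mathcal E(I)/4$. The pairs $(u,\ell)$ with $[u,u+\ell]\supset[1/4,3/4]$ have area $1/16$. Thus the middle half $M$ of any interval $I'$ satisfies $\operatorname{osc}(M)\le4\mathcal E(I')$.

Apply this to $I_k=[2^{-k-4},2^{-k}]$, $k\ge0$, whose middle half is $M_k=2^{-k}[19/64,49/64]$. Put $\mathcal E_k=\mathcal E(I_k)$, so that $\sum\mathcal E_k\le5\mathcal E(I)$, and let $a_k$ be the mean of $D$ on $M_k$. Since $M_k\cap M_{k+1}$ has length $11\cdot2^{-k-7}$, we have $(a_k-a_{k+1})^2\le C2^k(\mathcal E_k+\mathcal E_{k+1})$. Therefore

$$2^{-k/2}|a_k-a_0|\le C\sum_{l\le k}2^{-(k-l)/2}\mathcal E_l^{1/2}.$$

Young's convolution inequality gives $\sum2^{-k}(a_k-a_0)^2\le C\mathcal E(I)$. The $M_k$ cover $(0,49/64]$, so $\operatorname{osc}([0,49/64])\le C\mathcal E(I)$. By reflection the same holds for $[15/64,1]$. These two intervals overlap, and the lemma follows. □

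The remaining lemmas share a setting. Let $\mathcal G_1\subset\mathcal H_1\subset\cdots\subset\mathcal G_N\subset\mathcal H_N$ be finite $\sigma$-fields with $\mathcal H_s=\sigma(\mathcal G_s,e_s)$, where $e_s$ is a fair sign independent of $\mathcal G_s$. Let $\theta\in[0,N+1]$ be a random variable without atoms, and let $\mu_s$ be its conditional law given $\mathcal G_s$. Its conditional law given $\mathcal H_s$ has the form $\mu_s+e_s\rho_s$, where $\rho_s$ is a $\mathcal G_s$-measurable signed measure with total mass 0 and $|\rho_s|\le\mu_s$. Put

$$D_s(z)=\rho_s((z,\infty))=\mathbb E(e_s\mathbf 1\{\theta>z\}\mid\mathcal G_s).$$

A *marking* is a sequence $0=\nu_0\le\nu_1\le\cdots\le\nu_N$ of finitely supported measures on $\mathbb R$ such that $\nu_s$ is $\mathcal G_s$-measurable.

**Lemma 3.5.** *Let* $\{\nu_s\}$ *be a marking and let* $\eta>0$. *If* $B_s$ *is a* $\mathcal G_s$*-measurable compact interval with* $\mu_s(B_s)\le\eta$ *for each* $s$, *then*

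$$\mathbb E\sum_{s=1}^N\min_a\int_{B_s}(D_s-a)^2\,d\nu_s\le C\eta\,\mathbb E\nu_N(\mathbb R).$$

**Proof.** We use a concave potential summed over all scales, in the spirit of the multiscale entropy of [17]. Let $\phi(v)=(1-|v|)^+$, and define $\psi$ on $[0,\infty)$ by $\psi(0)=0$ and $\psi'(u)=(2\eta-u)^+$. For a probability measure $\mu$ and a finitely supported measure $\nu$, put $F(z)=\nu((-\infty,z))$ and

$$\Phi(\mu,\nu)=\int_0^\infty\frac{dt}t\int_{\mathbb R}\Big[\psi\Big(\int\phi\Big(\frac{v-F(z)}t\Big)\mu(dz)\Big)-\psi\Big(\phi\Big(\frac vt\Big)\Big)\Big]dv.$$

The $v$-integral is nonnegative by Jensen's inequality. The function $\Phi$ is concave in $\mu$, and $\Phi(\mu,0)=0$. We first show that

$$\Phi(\mu,\nu')\le\Phi(\mu,\nu)+24\eta\,(\nu'-\nu)(\mathbb R)\qquad\text{for }\nu'\ge\nu.\tag{3.4}$$

It suffices to add one atom, letting its mass grow at unit speed. After a translation, the image of $\mu$ under $F$ is $\omega=\omega_-+\omega_+$, where $\omega_-$ stays on $(-\infty,0]$, while $\omega_+$ lies on $[0,\infty)$ and moves to the right at unit speed. We claim that at every moment the $v$-integral has derivative at most $6\psi'(0)\delta_t$, where

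$$\delta_t=\int_{|u|\le2t}\frac{|u|}t\,\omega(du).$$

Since $\int_0^\infty\delta_t\,dt/t\le2$, this gives (3.4).

By scaling take $t=1$, and write $\delta=\delta_1$. Put $f_\pm=\omega_\pm*\phi$, $f=f_-+f_+$, $\gamma_\pm=f_\pm(0)$ and $\gamma=f(0)$. The derivative equals $-\int\psi'(f)f_+'$. Substituting $f_+'=f'-f_-'$ on $(0,\infty)$ turns it into

$$\psi(\gamma)-\int_{-1}^0\psi'(f)f_+'\,dv-\int_0^1\psi'(f)(-f_-')\,dv.\tag{3.5}$$

For $|v|\le1$ we have $|\phi(v-u)-\phi(u)\phi(v)|\le2|u|\mathbf 1\{|u|\le2\}$. Hence $|f_\pm-\gamma_\pm\phi|$ and $|f-\gamma\phi|$ are at most $2\delta$ on $[-1,1]$.

On $[-1,0]$ we have $f_+'\ge0$ and $\psi'(f)\ge\psi'(\gamma\phi+2\delta)$. The last function is monotone with values in $[0,\psi'(0)]$, and $f_+-\gamma_+\phi$ vanishes at both endpoints. Integration by parts therefore gives

$$\int_{-1}^0\psi'(f)f_+'\,dv\ge\gamma_+\int_0^1\psi'(\gamma u+2\delta)\,du-2\delta\psi'(0).$$

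The other integral in (3.5) satisfies the same bound with $\gamma_-$. Their sum is at least

$$\psi(\gamma+2\delta)-\psi(2\delta)-4\delta\psi'(0)\ge\psi(\gamma)-6\delta\psi'(0).$$

This proves the claim and (3.4). In particular, $\Phi$ is finite.

Now take $\nu=\nu_s$, write $B_s=[z_0,z_1]$, and put

$$I_s=\big(F(z_0),\,\nu_s((-\infty,z_1])\big),\qquad D(u)=\rho_s\{F>u\}.$$

If $z$ is an atom of $\nu_s$, then $D=D_s(z)$ on $(F(z),F(z)+\nu_s\{z\})$. So $\operatorname{osc}(I_s)$ is the $s$th term in the lemma. By Fubini's theorem,

$$\int\phi((v-F)/t)\,d\rho_s=H(v,t).$$

If $(v-t,v+t)\subset I_s$, then $\phi((v-F)/t)$ vanishes outside $B_s$. Its $\mu_s$-integral $u$ thus satisfies $|H|\le u\le\eta$, and

$$\psi(u)-\tfrac12\big(\psi(u+H)+\psi(u-H)\big)=\tfrac12H^2.$$

For all other $(v,t)$ this difference is nonnegative. Put $\mu_{N+1}=\mu_N+e_N\rho_N$. Jensen's inequality and (3.4) give

$$\begin{aligned}\mathbb E\Phi(\mu_{s+1},\nu_s)&\le\mathbb E\Phi(\mu_s+e_s\rho_s,\nu_s)\\&\le\mathbb E\Phi(\mu_s,\nu_{s-1})+24\eta\,\mathbb E(\nu_s-\nu_{s-1})(\mathbb R)-\tfrac12\mathbb E\,\mathcal E(I_s).\end{aligned}$$

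Sum over $s$ and apply Lemma 3.4. □

From now on in this section, $\pi$, $w_s$ and $V$ are as in Theorem 2.4(i), and $y_s=\pi^{-1}(s)$. We also assume that

$$\mu_s((-\infty,y_s))\ge\tfrac14\quad\text{and}\quad\mu_s((y_s,\infty))\ge\tfrac14\qquad\text{for all }s.\tag{3.6}$$

**Lemma 3.6.** *Let* $0<\eta\le1/4$. *Let* $B_s\subset[0,N+1]$ *be a* $\mathcal G_s$*-measurable compact interval with* $\mu_s$*-mass* $\eta$ *on each side of* $y_s$. *There is a marking with* $\nu_s(B_s)\ge w_s$ *for all* $s$ *and* $\mathbb E\nu_N(\mathbb R)\le2V/\eta$.

**Proof.** For an open interval $I$, let $V_s(I)$ be defined like $V$, but using only nodes $j\in I$ with $\pi(j)\ge s$. It is nondecreasing in $I$ and nonincreasing in $s$.

The point $y_s$ divides the interior $B_s^\circ$ into two open intervals. Let $P_s$ be one with the smaller value of $V_s$, and put $v_s=V_s(P_s)$. Joining optimal trees for the two intervals under the root $y_s$ shows that

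$$v_s+w_s\le V_s(B_s^\circ)\le V.$$

Fix $v\in[0,V)$ and go through $s=1,\ldots,N$. *Accept* $s$ at level $v$ if $v_s\le v<v_s+w_s$ and $B_s^\circ$ contains no endpoint of an interval $P_u$ with $u<s$ accepted at that level. This is a $\mathcal G_s$-measurable decision.

If $u<s$ are both accepted, then $B_s^\circ$ is contained in $P_u$ or disjoint from it. Containment is impossible, because $V_s(P_u)\le v_u\le v<V_s(B_s^\circ)$. So the accepted intervals $P_s$ are disjoint, and

$$\eta\sum_s\mathbb P\{s\text{ accepted}\}=\sum_s\mathbb P\{s\text{ accepted},\ \theta\in P_s\}\le1.$$

Form $\nu_s$ from $\nu_{s-1}$ by adding, at each endpoint of $P_s$, the Lebesgue measure of the set of levels at which $s$ is accepted. Integration over $v$ gives $\mathbb E\nu_N(\mathbb R)\le2V/\eta$. For each $v\in[v_s,v_s+w_s)$, the interval $B_s$ contains an endpoint of some $P_u$ with $u\le s$ accepted at level $v$. Hence $\nu_s(B_s)\ge w_s$. □

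**Lemma 3.7.** *Under* (3.6), $\ \mathbb E\sum_sw_s|D_s(y_s)|^p\le CV$.

**Proof.** For $l\ge2$, take intervals $B_s^l$ and a marking $\nu_s^l$ from Lemma 3.6 with $\eta=2^{-l}$. Let $B_s^1=[0,N+1]$, and let $\nu_s^1$, $s\ge1$, be the mass $V$ placed at 0. For all $l\ge1$,

$$B_s^{l+1}\subset B_s^l,\qquad\mu_s(B_s^l)=2^{1-l},\qquad\nu_s^l(B_s^l)\ge w_s,\qquad\mathbb E\nu_N^l(\mathbb R)\le2^{l+1}V.$$

Let $A_s^l$ be the $\nu_s^l$-average of $D_s$ over $B_s^l$, and put $X_s^l=A_s^{l+1}-A_s^l$. Since $|\rho_s|\le\mu_s$, the function $D_s$ varies by at most $2^{1-l}$ on $B_s^l$. Also $A_s^1=D_s(0)=0$. Thus $|X_s^l|\le2^{1-l}$ and $D_s(y_s)=\sum_lX_s^l$.

For every $a$, Jensen's inequality gives

$$w_s(X_s^l)^2\le2\int_{B_s^l}(D_s-a)^2\,d(\nu_s^l+\nu_s^{l+1}).$$

By Lemma 3.5, $\mathbb E\sum_sw_s(X_s^l)^2\le CV$, and so $\mathbb E\sum_sw_s|X_s^l|^p\le C2^{-l(p-2)}V$. Since $p>2$, Minkowski's inequality completes the proof. □

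## 4 Proof of main results

We begin with a reduction used for Theorems 2.1 and 2.2. Constants here and in the proofs of Theorems 2.1–2.3 may depend on the data in (a)–(d), on $r$ and $x$, and on the moment bound.

Put $K_i(n)=h_n^{-1}K((x-x_i)/h_n)$, $a_{ni}=\Delta_{ni}K_i(n)$ and $S_n=\sum_{i\le n}a_{ni}\varepsilon_i$. The sum $\sum_ia_{ni}$ is a Riemann sum for $K$ with mesh at most $A/(nh_n)$, so it tends to 1. By (a) and (b), $g_n(x)-S_n\to g(x)$, and only $S_n$ needs attention.

Write $N=2^k$ and $m_k=Nh_N$. For $N\le n\le2N$ we have $m_k\le nh_n\le2m_k$. Hence (2.2) and (2.6) are equivalent, respectively, to

$$\sum_km_k^{1-r}<\infty\qquad\text{and}\qquad\sum_k(\log m_k/m_k)^{r-1}<\infty.$$

For these $n$, only the indices in $W_k=\{i\le2N:|x_i-x|\le h_N\}$ carry weight. Condition (c) gives, for $j$ in block $k$ and every $i$,

$$|W_k|\le Cm_k,\qquad a_{ni},\kappa_j\le C/m_k,\qquad\#\{j\text{ in block }k:\pi(j)=i\}\le2A^2.\tag{4.1}$$

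The last bound holds because each such $j$ removes at least $1/(2AN)$ from a spacing of length at most $A/N$. Define

$$Z_k(n)=\sum_{N<j\le n}\kappa_j\varepsilon_{\pi(j)},\qquad N\le n\le2N.$$

We claim that (2.2) and $\sup_i\mathbb E|\varepsilon_i|^r<\infty$ imply

$$\max_{N\le n\le2N}|S_n+Z_k(n)|\to0\quad\text{a.s. as }k\to\infty.\tag{4.2}$$

Step $j$ transfers the length $\Delta_{jj}$ from $x_{\pi(j)}$ to $x_j$. Therefore $S_n+Z_k(n)=\sum_{N<j\le n}a_{jj}\varepsilon_j+R_n$, where

$$\begin{aligned}R_n={}&\sum_{i\le N}\Delta_{Ni}K_i(n)\varepsilon_i+\sum_{N<j\le2N}\Delta_{jj}\big(K_j(n\vee j)-K_j(j)\big)\varepsilon_j\\&-\sum_{N<j\le2N}\Delta_{jj}\big(K_{\pi(j)}(n\vee j)-K_{\pi(j)}(j)\big)\varepsilon_{\pi(j)}.\end{aligned}$$

By (3.1) and (4.1), $\max_n|\sum_{N<j\le n}a_{jj}\varepsilon_j|$ has $r$th moment at most $Cm_k^{1-r}$.

By (d), $|h_n^{-1}-h_{n'}^{-1}|\le|n-n'|/m_k$ for $n,n'\in[N,2N]$. Together with (a) and (4.1), this shows that $R_n=\sum_{i\in W_k}c_i(n)\varepsilon_i$ with

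$$|c_i(n)|\le\frac C{m_k},\qquad|c_i(n)-c_i(n')|\le\frac C{m_k}\Big(\frac{|n-n'|}N\Big)^\beta.$$

For $l=0,\ldots,k$, apply (3.2) to the $2^l$ increments of $R_n$ between consecutive multiples of $N2^{-l}$. Each $R_n-R_N$ is a sum of at most one increment of each level, so

$$\big\|\max_n|R_n|\big\|_r\le Cm_k^{1/r-1}\sum_{l\ge0}(l+1)^{1/2}2^{-l\beta}\le Cm_k^{1/r-1}.$$

The $r$th moments of the maxima in (4.2) are thus summable, which proves (4.2).

**Proof of Theorem 2.1.** (i) Fix $\delta\in(0,1)$. By (4.1), $\sum_{j\in J_k}\kappa_j\le C$. For large $k$, we can therefore cut block $k$ into at most $C/\delta$ intervals $I$ with $\sum_{j\in I}\kappa_j\le\delta$. Put

$$U_I=\sum_{j\in I}\kappa_j\varepsilon_{\pi(j)},\qquad U_I'=\sum_{j\in I}\kappa_j\big(|\varepsilon_{\pi(j)}|-\mathbb E(|\varepsilon_{\pi(j)}|\mid\mathcal F_{\pi(j)-1})\big).$$

When their terms are grouped by $\pi(j)$, both are martingale sums. By (3.1) and (4.1), their $r$th moments are at most $Cm_k^{1-r}$. Moreover,

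$$\max_n|Z_k(n)|\le\sum_I(|U_I|+|U_I'|)+b^{1/r}\delta.$$

By (2.2), the sum on the right tends to 0 a.s. Since $\delta$ is arbitrary, (4.2) gives (2.3).

(ii) By (c), at most $2A2^{-L}m_k+1$ indices $i\le2^{k-L}$ belong to $W_k$. So there is a fixed $L$ such that $\sum_{2^{k-L}<i\le2^k}a_{2^k,i}\ge1/2$ for all large $k$. Hölder's inequality and (4.1) give

$$\sum_{2^{k-L}<i\le2^k}a_{2^k,i}^r\ge cm_k^{1-r}.$$

Each $i$ occurs for at most $L$ values of $k$. If (2.2) fails, then $\sum_i\max_na_{ni}^r=\infty$, and Lemma 3.2 applies. □

**Proof of Theorem 2.2.** We use Theorem 2.4(i), whose proof at the end of this section relies only on Section 3.

(i) Apply Lemma 3.3 to the trees contained in one of $J_0,\ldots,J_k$. Let $k\to\infty$ along a subsequence on which every $\lambda_i$ converges. The limit satisfies $\sum\lambda_i\le\Gamma(x)$, and (3.3) holds with right side $\Gamma(x)$ for every tree in every $J_k$. One-node trees show that $\lambda_{\pi(j)}>0$ whenever $\kappa_j>0$.

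If $x_i=x$ for some $i$, we may replace that one error by 0, since $a_{ni}\to0$. Every other index belongs to only finitely many $W_k$. As $\sum\lambda_i|\varepsilon_i|^r<\infty$ a.s., we get

$$\sum_{i\in W_k}\lambda_i|\varepsilon_i|^r\to0\quad\text{a.s.}\tag{4.3}$$

Split $J_k$ into at most $2A^2$ classes on each of which $\pi$ is injective. Fix $\delta>0$. In each class, apply (2.7) to the variables $\kappa_j\varepsilon_{\pi(j)}$, numbered by increasing $\pi(j)$, and also to their negatives. Use the weights $\delta\kappa_j^p\lambda_{\pi(j)}^{1-p}$, for which $V\le\delta\Gamma(x)$ by (3.3). Since $p(r-1)=r$ and $(p-1)(r-1)=1$, adding the resulting inequalities gives

$$\max_n|Z_k(n)|\le M_k+C\delta^{1-r}\sum_{i\in W_k}\lambda_i|\varepsilon_i|^r+C\delta\,\Gamma(x).$$

Here $M_k$ is a sum of the $\varepsilon_i$, $i\in W_k$, with predictable coefficients bounded by $C/m_k$. By (3.1), $\mathbb E|M_k|^r\le Cm_k^{1-r}$, so $M_k\to0$ a.s. Use (4.3), let $\delta\to0$ along a sequence, and apply (4.2).

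(ii) By Theorem 2.1(ii), we may assume that (2.2) holds and $\Gamma(x)=\infty$. For integers $u<v$, let $\mathcal T(u,v)$ consist of the trees that are contained in some $J_k$ and whose nodes satisfy $\pi(j)>u$ and $j\le v$. Let $\Gamma(u,v)$ be the corresponding maximum in Lemma 3.3.

In any search, the nodes with $\pi(j)\le u$ form an initial part of the walk. The rest of the walk is again a search. Deleting the initial part lowers the sum in (2.5) by at most $u\sup_j\kappa_j$. Hence $\Gamma(u,v)\to\infty$ as $v\to\infty$, for every $u$.

We construct the errors in independent stages $l=1,2,\ldots$, starting with $v_0=0$. Each stage produces finitely many bounded variables. By (4.1), we can choose $u_l\ge v_{l-1}$ so large that the earlier stages contribute at most 1 in absolute value to $Z_k(n)$ whenever $2^{k+1}>u_l$. Then choose $v_l$ with $G_l:=\Gamma(u_l,v_l)\ge l$.

Run the maximizing search for $\mathcal T(u_l,v_l)$, with $\lambda_i$ as in Lemma 3.3. At a visited node $j$ with $\pi(j)=i$, use a fresh fair sign $e_i$, turn right if $e_i=1$ and left otherwise, and set

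$$\varepsilon_i=e_i(\kappa_j/\lambda_i)^{p-1}.$$

All other errors with index in $(v_{l-1},v_l]$ are 0. Let $\mathcal F_i$ be generated by the trees of all stages and the signs with index at most $i$. Since $\pi$ increases along branches, the $\varepsilon_i$ are martingale differences. Also

$$\mathbb E|\varepsilon_i|^r=\lambda_i^{-p}\sum_{\pi(j)=i}q_j\kappa_j^p=1$$

unless $\varepsilon_i$ vanishes identically.

Let $Q_l$ be the sum of $\kappa_j|\varepsilon_{\pi(j)}|=\kappa_j^p\lambda_{\pi(j)}^{1-p}$ over the nodes visited in stage $l$. Then $\mathbb EQ_l=\sum\lambda_i=G_l$. Every subtree of a tree in $\mathcal T(u_l,v_l)$ belongs to that family. So (3.3) bounds by $G_l$ the conditional mean of the part of $Q_l$ collected from any node onward. It follows that $\mathbb EQ_l^2\le2G_l^2$, and the Paley–Zygmund inequality gives

$$\mathbb P\{Q_l\ge G_l/2\}\ge1/8.\tag{4.4}$$

Suppose the tree is nonempty and lies in $J_k$. Let $n^*$ be the largest node at which the walk turns right, or $2^k$ if there is none. A visited node $j$ satisfies $j\le n^*$ exactly when the walk turns right there.

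Write $Z_k(n)=\sum_iz_i(n)\varepsilon_i$. Each $z_i$ is nondecreasing and jumps by $\kappa_j$ at every $j$ with $\pi(j)=i$. For a visited $j$ and $i=\pi(j)$, put $\hat z_i=z_i(j)-\kappa_j/2$, and put $\hat z_i=0$ for all other $i$. For either direction of the turn,

$$\varepsilon_i\big(z_i(n^*)-\hat z_i\big)\ge\tfrac12\kappa_j|\varepsilon_i|.$$

Later stages do not enter $Z_k(n^*)$. Hence

$$Z_k(n^*)\ge\tfrac12Q_l+\sum_i\hat z_i\varepsilon_i-1.$$

The $\hat z_i$ are predictable, and $|\hat z_i|^r\le C\sum_{k'}m_{k'}^{-r}\mathbf 1\{i\in W_{k'}\}$. By (3.1) and (2.2), $\mathbb E|\sum_i\hat z_i\varepsilon_i|^r\le C$ uniformly in $l$. Together with (4.4), this shows that the independent events

$$\Big\{Q_l\ge G_l/2,\ \Big|\sum_i\hat z_i\varepsilon_i\Big|\le G_l/8\Big\}$$

have probability at least $1/10$ for large $l$. Infinitely many of them occur a.s., and on the $l$th we have $Z_k(n^*)\ge l/8-1$. Now (4.2) gives (2.4). □

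**Proof of Theorem 2.3.** Let $\Gamma_k$ be the supremum (2.5) restricted to trees in $J_k$. If a search uses $J_k$ with probability $t_k$, its sum in (2.5) is at most $\sum_kt_k^{1/p}\Gamma_k$. By Hölder's inequality,

$$\Gamma(x)^r\le\sum_k\Gamma_k^r.\tag{4.5}$$

For a search in $J_k$ and a set $W\subset W_k$, Hölder's inequality also gives

$$\sum_{i\in W}\Big(\sum_{\pi(j)=i}q_j\kappa_j^p\Big)^{1/p}\le\frac C{m_k}|W|^{1/r}\Big(\sum_{\pi(j)\in W}q_j\Big)^{1/p}.\tag{4.6}$$

(i) The walk on a tree with $M$ nodes has $M+1$ possible exits, and an exit reached after $d$ nodes has probability $2^{-d}$. The mean number of visited nodes is therefore the entropy of the exit, which is at most $\log_2(M+1)$. Since $|J_k|\le Cm_k$, (4.6) gives $\Gamma_k^r\le C(\log m_k/m_k)^{r-1}$. Apply (4.5).

(ii) Let $k$ be large, and put $l_0=\lfloor\log_2m_k\rfloor$. For $1\le l\le l_0$, let $W^l$ be the part of $W_k$ in block $k-l$. Then $|W^l|\le3m_k2^{-l}$. Outside these sets, $W_k$ has at most five indices $i\le2^k$. All values of $\pi$ on $J_k$ are at most $2^k$.

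Because both blocks are taken from left to right, $\pi$ is increasing on $\{j\in J_k:\pi(j)\in W^l\}$. After a left turn at a node of this set, the walk cannot visit the set again. So $\sum_{\pi(j)\in W^l}q_j\le2$. Summing (4.6) over $l$, and adding the at most five remaining terms, gives $\Gamma_k\le Cm_k^{1/r-1}$. Apply (4.5).

(iii) Choose an interval $I$ of positive length and $\tau\in(0,1)$ such that $K(tz)\ge c$ for $z\in I$ and $1\le t\le1+\tau$. Let $k$ be large and $N=2^k$. Let $\Lambda$ be the set of midpoints $z$ added in block $k-1$ with $(x-z)/h_N\in I$. This set is nonrandom, and $|\Lambda|\ge cm_k$.

Each $z\in\Lambda$ has an arrival index $i(z)\in(N/2,N]$, and there is exactly one $j(z)$ in block $k$ with $\pi(j(z))=i(z)$. The maps $i(\cdot)$ and $j(\cdot)$ are independent uniform random injections. By (d), $\kappa_{j(z)}\ge c/m_k$ whenever $j(z)\le(1+\tau)N$.

Put $d=\lfloor\frac14\log_2m_k\rfloor$. In $(N,(1+\tau)N]$ take $2^{d+1}$ consecutive integer intervals of length $\lfloor\tau N2^{-d-1}\rfloor$, called columns. In $(N/2,N]$ take $d$ consecutive integer intervals of length $\lfloor N/(2d)\rfloor$, called rows. A *cell* is the set of $z\in\Lambda$ with $j(z)$ in a given column and $i(z)$ in a given row.

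The size of a cell has mean $\bar n\ge cm_k/(d2^d)$. It is a sum of negatively correlated indicators, so its variance is at most $\bar n$. Call $k$ *good* if every cell has at least $\bar n/2$ points. By Chebyshev's inequality,

$$\mathbb P\{k\text{ is not good}\}\le C(d2^d)^2/m_k\to0.\tag{4.7}$$

For good $k$ we define a search. Choose $o$ uniformly from $\{0,\ldots,2^d-1\}$. Arrange the columns $o+1,\ldots,o+2^d-1$ as a complete binary tree with $d$ levels, in their natural left-to-right order. Replace each column on level $t$ by $j(z)$, where $z$ is drawn uniformly from the cell of that column and row $t$. The result is a search tree in $J_k$.

The walk visits $d$ nodes. At a given level it is in a given column with probability at most $2^{-d}$. Thus $\sum q_j=d$ and $q_j\le2^{1-d}/\bar n\le Cd/m_k$. Since $\pi$ is injective on block $k$, the sum in (2.5) for this search is

$$\sum_j\kappa_jq_j^{1/p}\ge\frac c{m_k}\,d\Big(\frac{m_k}d\Big)^{1/r}\ge c\gamma_k,\qquad\gamma_k=\Big(\frac{\log m_k}{m_k}\Big)^{1/p}.$$

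The searches for different $k$ involve disjoint sets of indices $i$. Mixing finitely many of them with probabilities proportional to $\gamma_k^r$ gives

$$\Gamma(x)^r\ge c\sum_{k\text{ good}}\gamma_k^r.$$

If (2.6) fails, then $\sum\gamma_k^r=\infty$. By (4.7), the share of the good indices in the partial sums of this series tends to 1 in probability. Hence $\Gamma(x)=\infty$ a.s. □

**Proof of Theorem 2.4.** (i) We first prove that finitely valued martingale differences satisfy

$$\mathbb E\max_{0\le n\le N}\sum_{j\le n}\xi_{\pi(j)}\le\sum_sw_s^{1-r}\,\mathbb E|\xi_s|^r+CV,\tag{4.8}$$

and then pass to a pathwise statement. Both the sequential symmetrization and this passage are known techniques; see Rakhlin and Sridharan [18].

Generate the sequence as follows. At step $s$, draw two conditionally independent values $\xi_s^{(1)},\xi_s^{(-1)}$ from the conditional law of $\xi_s$ given $\xi_1,\ldots,\xi_{s-1}$. Then draw a fair sign $e_s$, and put $\xi_s=\xi_s^{(e_s)}$. Let $\mathcal G_s$ be generated by everything drawn before $e_s$, and put $\zeta_s=\xi_s^{(1)}-\xi_s^{(-1)}$.

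We have $e_s\zeta_s=\xi_s-\xi_s^{(-e_s)}$, and the unused value $\xi_s^{(-e_s)}$ has conditional mean 0 given $\xi_1,\ldots,\xi_N$. By Jensen's inequality, the left side of (4.8) is at most

$$M=\mathbb E\max_{0\le n\le N}\sum_se_s\zeta_s\mathbf 1\{y_s\le n\}.$$

Let $n^*$ be the first index attaining this maximum, and let $U$ be an independent uniform variable on $(0,1)$. Independently of everything else, let $\theta$ equal $n^*+U$, $U$ or $N+U$, with probabilities $1/2$, $1/4$ and $1/4$. Then (3.6) holds, and Young's inequality gives

$$\begin{aligned}M&=2\,\mathbb E\sum_se_s\zeta_s\mathbf 1\{\theta>y_s\}=2\,\mathbb E\sum_s\zeta_sD_s(y_s)\\&\le\mathbb E\sum_s\big(2^{-r}w_s^{1-r}|\zeta_s|^r+4^pw_s|D_s(y_s)|^p\big).\end{aligned}$$

Since $\mathbb E|\zeta_s|^r\le2^r\mathbb E|\xi_s|^r$, Lemma 3.7 yields (4.8).

Now put $\chi_s(n)=\mathbf 1\{y_s\le n\}$. For a real function $G$ on $\{0,\ldots,N\}$, define

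$$\Psi_s(G)=\sup\mathbb E\Big[\max_n\Big(G+\sum_{t>s}\xi_t\chi_t\Big)(n)-\sum_{t>s}w_t^{1-r}|\xi_t|^r\Big],$$

with the supremum over finitely valued martingale differences. By (4.8), $\Psi_s$ is finite and $\Psi_0(0)\le CV$. It is nondecreasing in $G$ and 1-Lipschitz in the maximum norm, and $\Psi_N(G)=\max G$.

Fix $s\ge1$ and $G$, and put

$$u(z)=\Psi_s(G+z\chi_s)-w_s^{1-r}|z|^r-\Psi_{s-1}(G).$$

Taking $\xi_s=0$ shows that $u(0)\le0$, and hence $u(z)\le z^+$. For $z'<0<z$, take a centred $\xi_s$ with values $z,z'$ and continue almost optimally. This gives $u(z)/z\le u(z')/z'$. Consequently

$$f(G)=\sup_{z>0}(u(z)/z)^+$$

lies in $[0,1]$ and satisfies $u(z)\le f(G)z$ for every real $z$. It is a Borel function of $G$, being a supremum of continuous functions.

Define $f_s(\xi_1,\ldots,\xi_{s-1})=f(\sum_{t<s}\xi_t\chi_t)$. The inequalities $u(\xi_s)\le f_s\xi_s$ telescope to (2.7).

(ii) Apply Lemma 3.3 to all search trees, and take $w_{\pi(j)}=\kappa_j^p\lambda_{\pi(j)}^{1-p}$. Then

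$$V\le\Gamma,\qquad\sum_sw_s^{1-r}\,\mathbb E|\xi_s|^r\le\sum_s\lambda_s=\Gamma.$$

Taking expectations in (2.7) for $\xi$ and for $-\xi$ gives the upper bound.

For the lower bound, run a maximizing search. At a visited node $j$, set $\xi_{\pi(j)}=\kappa_jq_j^{-1/r}$ if the walk turns right, and $\xi_{\pi(j)}=-\kappa_jq_j^{-1/r}$ if it turns left. Set all other terms to 0. These are martingale differences with $\|\xi_{\pi(j)}\|_r\le\kappa_j$. Every node with a right turn is smaller than every node with a left turn. So one rearranged partial sum equals the sum of all positive terms, whose mean is $\frac12\sum_j\kappa_jq_j^{1/p}=\Gamma/2$. □
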